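\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\textbf{A Short Proof of the Almost Sure Central Limit Theorem
of Chaabane and Kebaier for Vector Martingales}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}: We give a short proof of the almost sure
central limit theorem of Chaabane and Kebaier. It concerns
quasi-left-continuous, locally square-integrable vector martingales whose
bracket and characteristic exponent converge almost surely under a regular
deterministic matrix normalization. The limit law may be random and
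non-Gaussian. After stopping once, the logarithmic integral to be controlled
is a martingale up to an error bounded in $L^2$, so the ordinary martingale
strong law applies. If the normalized quadratic variation also converges,
the same argument gives the quadratic strong law, with two of its original
hypotheses removed.

\section{Introduction}

\subsection{Motivation}

Let $(S_n)$ be a random walk in $\R^d$ with centred i.i.d.\ steps of
covariance $C$. The Gaussian limit of $n^{-1/2}S_n$ can be read off a single
trajectory, provided that time is weighted logarithmically:
\[
(\log N)^{-1}\sum_{n=1}^N n^{-1}\delta_{n^{-1/2}S_n}
\Longrightarrow\mathcal N(0,C)\quad\text{a.s.}
\]
This is the almost sure central limit theorem (ASCLT), which goes back to
Brosamler \cite{Br}, Schatte \cite{Sc}, and Lacey and Philipp \cite{LP}.
Convergence of the second moments of these measures is called the quadratic
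strong law (QSL).

Martingale versions are due to Chaabane \cite{C1} and Lifshits \cite{Li} for
scalar discrete martingales, to Chaabane, Maaouia and Touati \cite{CMT,CM}
for discrete vector martingales, and to Chaabane \cite{C2} for continuous
ones. Strong approximation and characteristic functions are the usual tools.
A method of moments in discrete time was developed in \cite{BF,BCF}.
Chaabane and Kebaier \cite{CK} treated quasi-left-continuous vector
martingales, with a matrix normalization and a limit that may be random and
non-Gaussian.\footnote{Numbering and comments on the proofs of \cite{CK}
refer to its arXiv version.}

Theirs is the only earlier proof we know in that generality. Following a
technique of Touati, they write the Fourier transform of the empirical measure
in terms of exponential martingales. They then change the weights, introduce
two stopping times for each terminal time, and control three resulting error
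terms. Finally they bound covariances through a determinant inequality, and
pass from mean square to almost sure convergence along a sparse subsequence.
Their QSL is deduced from the ASCLT by a further argument.

Our purpose is to prove their ASCLT, in full, from one observation. The
integral to be controlled has the form $\int_0^RX_t(u_t)\,d\ell_t$, where
each $X(v)$ is a martingale and the parameter $u_t$ moves with time.
Integrate over the future as well:
\[
\int_0^\infty X_{R\wedge t}(u_t)\,d\ell_t
=\int_0^RX_t(u_t)\,d\ell_t+\int_R^\infty X_R(u_t)\,d\ell_t .
\]
The left side is an integral of martingales in $R$, so it is a martingale.
After localization the added term is bounded in $L^2$, and the martingale
strong law finishes the work. The localization uses one stopping time for all
terminal times and frequencies, and produces no error term. We need no change
of weights and no covariance estimate, and the matrix estimate is a single
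differentiation. Using $MM^*-[M]$ in place of the exponential martingale
gives the QSL.

We keep from \cite{CK} the exponential martingale and the bound on its
variance. Adding the predicted future to obtain a martingale is Gordin's
device \cite{Go}, and Lemma~\ref{lem:key} below, which we prove in full, is a
continuous-parameter strong law of the type that McLeish \cite{Mc} obtained
for mixingales. Martingale approximation has been used to reduce the ASCLT for
stationary sequences to the martingale case \cite{CG,MPP}. Here it is applied
to the logarithmic average itself. We do not revisit the central limit theorems
and iterated logarithm bounds for the QSL in \cite[Theorems 3.3--3.6]{CK}.

\subsection{Estimating the variance of a L\'evy process}

The statistical example of \cite{CK} illustrates the results. Let $(S_t)$ be a
real L\'evy process such that $S_1$ has mean $m$ and finite variance
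$\sigma^2$. Then
\begin{equation}\label{eq:levy}
\frac1{\log(1+R)}\int_0^R\frac{(S_t-mt)^2}{(1+t)^2}\,dt
\longrightarrow\sigma^2\quad\text{a.s.},
\end{equation}
with no moment of order higher than two required.

Section 2 collects the standard facts that we use. The theorems are stated in
Section 3 and proved in Section 4, and Section 5 derives \eqref{eq:levy}. The
appendix contains a routine It\^o computation and a comment on the matrix
estimate.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and ${}^*$ for transposition. The
filtration $(\mathcal F_t)$ satisfies the usual conditions. Throughout, $M$
is a c\`adl\`ag, quasi-left-continuous, locally square-integrable local
martingale in $\R^d$ with $M_0=0$. Its continuous martingale part is $M^c$,
and $\nu$ is the compensator of its jump measure. Then
$\nu(\{t\}\times\R^d)=0$ for all $t$, and the bracket
\[
\langle M\rangle_t=\langle M^c\rangle_t+\int_0^t\!\!\int_{\R^d}xx^*\,\nu(ds,dx)
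\]
is continuous \cite[Chapters I and II]{JS}. For $v\in\R^d$ put
\begin{gather*}
B_t(v)=-\tfrac12v^*\langle M^c\rangle_tv
+\int_0^t\!\!\int_{\R^d}\bigl(e^{iv^*x}-1-iv^*x\bigr)\,\nu(ds,dx),\\
\Phi_t(v)=e^{B_t(v)},\qquad L_t(v)=e^{iv^*M_t}/\Phi_t(v).
\end{gather*}
The process $L(v)$ is a local martingale starting at $1$ (see
\cite[Section II.2]{JS}, or Section~\ref{sec:ito} below). Since
$|e^{iy}-1-iy|\le y^2/2$, the exponent $B_t(v)$ is continuous in $(t,v)$ and
$|B_t(v)|\le\frac12v^*\langle M\rangle_tv$. Hence
\begin{equation}\label{eq:L}
|L_t(v)|^2\le\exp\bigl(v^*\langle M\rangle_tv\bigr).
\end{equation}

The only probabilistic limit theorem that our proofs use is the elementary
\emph{martingale strong law}: if $(N_n)$ is a square-integrable complex
martingale and $\gamma>0$, then
\begin{equation}\label{eq:slln}
\sum_{n\ge1}n^{-2\gamma}\,\E|N_{n+1}-N_n|^2<\infty
\quad\text{implies}\quad N_n=o(n^\gamma)\ \text{ a.s.}
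\end{equation}
This is Kronecker's lemma applied to the series $\sum n^{-\gamma}(N_{n+1}-N_n)$,
whose partial sums form a martingale bounded in $L^2$.

\section{Statement of the main results}

Let $(V_t)_{t\ge0}$ be deterministic invertible $d\times d$ matrices.
Condition $(\mathcal C)$ of \cite{CK} has three parts.
\begin{itemize}
\item[$(\mathcal C1)$] The map $t\mapsto V_t$ is continuously differentiable.
\item[$(\mathcal C2)$] The symmetric matrices $V_tV_t^*$ are eventually
nondecreasing.
\item[$(\mathcal C3)$] We have $a_t^{-1}V_t^{-1}V_t'\to U$ as $t\to\infty$,
where $U+U^*$ is positive definite, and $a$ is a positive continuous function
decreasing to $0$ with $\int_0^\infty a_t\,dt=\infty$.
\end{itemize}
We set
\begin{gather*}
\ell_t=\log(\det V_t)^2,\qquad Z_t=V_t^{-1}M_t,\\
C_t=V_t^{-1}\langle M\rangle_t(V_t^*)^{-1},\qquad
D_t=V_t^{-1}[M]_t(V_t^*)^{-1}.
\end{gather*}

\subsection{Generalized almost sure central limit theorem}

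Let $\eta$ be a random variable with values in a finite-dimensional space, and
let $\pi$ be a probability kernel from that space to $\R^d$. Put
$\mu_\infty=\pi(\eta,\cdot)$ and
$\Phi_\infty(\eta,u)=\int e^{iu^*x}\mu_\infty(dx)$. The hypotheses are:
\begin{itemize}
\item[$(\mathcal H)$] for each $u\in\R^d$,
$\Phi_t\bigl((V_t^*)^{-1}u\bigr)\to\Phi_\infty(\eta,u)$ a.s.;
\item[$(\mathcal H1)$] $C_t\to C$ a.s., for a possibly random matrix $C$.
\end{itemize}

\begin{theorem}[{\cite[Theorem 3.1]{CK}}]\label{th:asclt}
Let $M$ be as in Section 2, and assume $(\mathcal C)$, $(\mathcal H)$ and
$(\mathcal H1)$. Then, almost surely,
\[
\mu_R:=\frac1{\ell_R}\int_0^R\delta_{Z_t}\,d\ell_t
\Longrightarrow\mu_\infty\qquad(R\to\infty),
\]
that is, $\int f\,d\mu_R\to\int f\,d\mu_\infty$ for all bounded continuous $f$.
\end{theorem}

\subsection{The associated quadratic strong law}

\begin{theorem}\label{th:qsl}
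Let $M$ be as in Section 2, and assume $(\mathcal C)$ and $(\mathcal H1)$.
For every $\gamma>1/2$,
\begin{equation}\label{eq:quad}
\int_0^R(Z_tZ_t^*-D_t)\,d\ell_t=o(\ell_R^\gamma)\quad\text{a.s.}
\end{equation}
Assume in addition $(\mathcal H2)$: $D_t\to C$ a.s. Then, almost surely,
\[
\frac1{\ell_R}\int_0^RZ_{t-}Z_{t-}^*\,d\ell_t\longrightarrow C
\qquad\text{and}\qquad\|Z_R\|^2=o(\ell_R^\gamma).
\]
\end{theorem}

\begin{remark}
With $\gamma=1$, the last two conclusions are those of
\cite[Theorem 3.2]{CK}. That theorem also assumes $(\mathcal H)$ and
$(\mathcal H3)$: $C=\int xx^*\mu_\infty(dx)$.
\end{remark}

\begin{remark}
In \cite{CK}, hypothesis $(\mathcal H)$ also requires
$\Phi_\infty(\eta,u)\ne0$. Our proofs use neither this nor $(\mathcal C2)$.
From $(\mathcal H1)$ they use only that $\sup_t\tr C_t<\infty$ a.s.
\end{remark}

\section{Proof of the main results}

We first extract from $(\mathcal C)$ the one property that we need.

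\begin{lemma}\label{lem:V}
Under $(\mathcal C)$, there are $t_0\ge0$ and $c>0$ such that $\ell$ increases
to infinity on $[t_0,\infty)$ and, for $t_0\le s\le t$ and $v\in\R^d$,
\begin{equation}\label{eq:V}
\|V_s^*v\|\le e^{-c(\ell_t-\ell_s)}\|V_t^*v\|.
\end{equation}
\end{lemma}

\begin{proof}
Let $G_t=V_t^{-1}V_t'+(V_t^{-1}V_t')^*$. Jacobi's formula gives
$\ell_t'=\tr G_t$. By $(\mathcal C3)$, $\ell_t'/a_t$ has a positive limit and
$G_t/\ell_t'$ has a positive definite limit. Thus $\ell_t\to\infty$, and for
suitable $t_0$ and $c>0$ we have $\ell_t'>0$ and $G_t\ge2c\,\ell_t'I$ when
$t\ge t_0$. For these $t$,
\[
\frac d{dt}\|V_t^*v\|^2=(V_t^*v)^*G_t(V_t^*v)\ge2c\,\ell_t'\,\|V_t^*v\|^2,
\]
so $e^{-2c\ell_t}\|V_t^*v\|^2$ is nondecreasing.
\end{proof}

From now on replace $V_t$ by $V_{t\vee t_0}$. This does not affect
$(\mathcal H)$, $(\mathcal H1)$ or $(\mathcal H2)$, and for $R\ge t_0$ it changes
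each integral $\int_0^R$ in the theorems by a finite amount independent of $R$.
Now $V$ is continuous, $\ell$ is nondecreasing, and \eqref{eq:V} holds for all
$0\le s\le t$. Choose times $r_n\uparrow\infty$ with $\ell_{r_n}=\ell_0+n$.
Given $u\in\R^d$, write $u_t=(V_t^*)^{-1}u$, so that $u^*Z_t=u_t^*M_t$.

For an integer $b\ge1$, let $\tau=\tau_b=\inf\{t\ge0:\tr C_t\ge b\}$. The process
$(C_t)$ is continuous and starts at $0$. By $(\mathcal H1)$, almost surely
$\tau_b=\infty$ for some $b$. \emph{It therefore suffices to fix $b$ and to
prove each almost sure assertion on the event $\{\tau=\infty\}$.} Since
$C_{s\wedge\tau}\le bI$, inequality \eqref{eq:V} gives the deterministic bounds
\begin{equation}\label{eq:q}
\begin{gathered}
v^*\langle M\rangle_{s\wedge\tau}v\le b\|V_{s\wedge\tau}^*v\|^2
\le b\|V_s^*v\|^2=:q_s(v),\\
q_s(u_t)\le b\|u\|^2e^{-2c(\ell_t-\ell_s)}\qquad(0\le s\le t).
\end{gathered}
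\end{equation}

Both theorems come from the next lemma.

\begin{lemma}\label{lem:key}
Let $(X_s(v))_{s\ge0}$, $v\in\R^d$, be complex martingales, c\`adl\`ag in $s$
and continuous in $v$. Fix $u\in\R^d$ and suppose that, for some constant $K$,
\begin{equation}\label{eq:decay}
\|X_s(u_t)\|_{L^2}\le Ke^{-c(\ell_t-\ell_s)}\qquad(0\le s\le t).
\end{equation}
Then $\int_0^RX_t(u_t)\,d\ell_t=o(\ell_R^\gamma)$ a.s., for every $\gamma>1/2$.
\end{lemma}

\begin{proof}
Define
\begin{align*}
N_n&=\int_0^\infty X_{r_n\wedge t}(u_t)\,d\ell_t,\\
Q_n&=\int_{r_n}^\infty
\bigl(|X_{r_n}(u_t)|+|X_{r_{n+1}\wedge t}(u_t)|\bigr)\,d\ell_t .
\end{align*}
The regularity of $X$ makes the integrands jointly measurable. By
\eqref{eq:decay} and Minkowski's inequality, the first integral converges
absolutely in $L^2$, and $\|Q_n\|_{L^2}\le K(1+2/c)$. For each $t$, the sequence
$(X_{r_n\wedge t}(u_t))_n$ is an $(\mathcal F_{r_n})$-martingale. By Fubini's
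theorem, so is $(N_n)$. Cancelling the integrals over $[0,r_n]$ shows that
\[
|N_{n+1}-N_n|\le Q_n,\qquad
\Bigl|\int_0^RX_t(u_t)\,d\ell_t-N_n\Bigr|\le Q_n\quad(r_n\le R\le r_{n+1}).
\]
Now $\E\sum_{n\ge1}n^{-2\gamma}Q_n^2<\infty$. Hence $Q_n=o(n^\gamma)$ a.s., and
$N_n=o(n^\gamma)$ a.s.\ by \eqref{eq:slln}. Since $\ell_R\sim n$ for
$r_n\le R\le r_{n+1}$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{th:asclt}}

Take $X_s(v)=L_{s\wedge\tau}(v)-1$. By \eqref{eq:L} and \eqref{eq:q}, this local
martingale is bounded on bounded time intervals. So it is a centred
martingale, and
\[
\E|X_s(v)|^2=\E|L_{s\wedge\tau}(v)|^2-1\le e^{q_s(v)}-1\le q_s(v)\,e^{q_s(v)}.
\]
Fix $u$. By \eqref{eq:q}, condition \eqref{eq:decay} holds with
$K^2=b\|u\|^2e^{b\|u\|^2}$. Lemma~\ref{lem:key} with $\gamma=1$ yields
\[
\frac1{\ell_R}\int_0^RL_t(u_t)\,d\ell_t\longrightarrow1
\quad\text{a.s.\ on }\{\tau=\infty\}.
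\]
On that event $|L_t(u_t)|^2\le e^{b\|u\|^2}$, so $(\mathcal H)$ gives
\[
e^{iu^*Z_t}=\Phi_t(u_t)L_t(u_t)=\Phi_\infty(\eta,u)L_t(u_t)+o(1).
\]
Averaging in $t$, and then taking the union over $b$, we obtain for each $u$
\begin{equation}\label{eq:cf}
\int e^{iu^*x}\mu_R(dx)\longrightarrow\int e^{iu^*x}\mu_\infty(dx)
\quad\text{a.s.}
\end{equation}

By Fubini's theorem, for almost every $\omega$ the convergence \eqref{eq:cf}
holds for Lebesgue-almost every $u$. Fix such an $\omega$. The measures $\mu_R$
are positive for large $R$, with masses $1-\ell_0/\ell_R\to1$. Every
$f\in C_c^\infty(\R^d)$ is the Fourier transform of an integrable function, so
dominated convergence gives $\int f\,d\mu_R\to\int f\,d\mu_\infty$. Thus
$\mu_R\to\mu_\infty$ vaguely. As the masses converge to that of $\mu_\infty$,
the convergence is weak. \qed

\subsection{Proof of Theorem \ref{th:qsl}}

This time put $Y_s=v^*M_{s\wedge\tau}$ and take
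$X_s(v)=Y_s^2-[Y]_s=2\int_0^sY_{r-}\,dY_r$. By \eqref{eq:q} and Doob's
inequality,
\[
\E\langle X(v)\rangle_s=4\,\E\int_0^sY_{r-}^2\,d\langle Y\rangle_r
\le4q_s(v)\,\E\sup_{r\le s}Y_r^2\le16\,q_s(v)^2 .
\]
So $X(v)$ is a martingale with $\|X_s(v)\|_{L^2}\le4q_s(v)$, and
\eqref{eq:decay} holds with $K=4b\|u\|^2$. On $\{\tau=\infty\}$ we have
$X_t(u_t)=u^*(Z_tZ_t^*-D_t)u$. Lemma~\ref{lem:key} and polarization give
\eqref{eq:quad}. Under $(\mathcal H2)$ the averages of $D_t$ tend to $C$. The
QSL follows, since $d\ell$ has no atoms and $Z_{t-}=Z_t$ outside a countable
set.

It remains to bound $Z_R$. Let $r_{n-1}\le R\le r_n$. By \eqref{eq:V}, the
singular values of $V_R^{-1}V_{r_n}$ are at least $1$. Their squares have product
$e^{\ell_{r_n}-\ell_R}\le e$, so each square is at most $e$. Let
$v_{n,1},\dots,v_{n,d}$ be the columns of $(V_{r_n}^*)^{-1}$. Since $[M]$ is
nondecreasing, on $\{\tau=\infty\}$ we get
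\[
\|Z_R\|^2\le e\,\|V_{r_n}^{-1}M_R\|^2\le e\,(\tr D_{r_n}+W_n),
\qquad W_n:=\sum_{j=1}^d\sup_{s\le r_n}|X_s(v_{n,j})| .
\]
The traces are a.s.\ bounded by $(\mathcal H2)$. As $q_{r_n}(v_{n,j})=b$, Doob's
inequality gives $\|W_n\|_{L^2}\le8bd$. Therefore
$\sum n^{-2\gamma}W_n^2<\infty$ a.s., so $W_n=o(n^\gamma)$ and
$\|Z_R\|^2=o(\ell_R^\gamma)$. \qed

\section{Application: the variance of a L\'evy process}

In the setting of Section 1.2, take $M_t=S_t-mt$ and $V_t=\sqrt{1+t}$. Condition
$(\mathcal C)$ holds with $a_t=1/(1+t)$ and $U=1/2$, and $\ell_t=\log(1+t)$.
Since $\langle M\rangle_t=\sigma^2t$, hypothesis $(\mathcal H1)$ holds with
$C=\sigma^2$. The process $[M]$ is an increasing L\'evy process with
$\E[M]_1=\sigma^2$, so $(\mathcal H2)$ is the classical law of large numbers.
Theorem~\ref{th:qsl} now gives \eqref{eq:levy}.

\section{Appendix}

\subsection{The exponential martingale}\label{sec:ito}

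We recall why $L(v)$ is a local martingale. Let $g(x)=e^{iv^*x}-1-iv^*x$. Since
$|g(x)|\le(v^*x)^2/2$ and $M$ is locally square-integrable, the process
\[
J_t=iv^*M_t+\sum_{s\le t}g(\Delta M_s)-\int_0^t\!\!\int_{\R^d}g(x)\,\nu(ds,dx)
\]
is a local martingale. For $F_t=e^{iv^*M_t}$, It\^o's formula reads
$dF_t=F_{t-}\,(dJ_t+dB_t(v))$. As $B(v)$ is continuous and of finite variation,
the product rule gives $dL_t(v)=L_{t-}(v)\,dJ_t$.

\subsection{On the exponent in Lemma \ref{lem:V}}

Lemma~\ref{lem:V} takes the place of \cite[Lemma 4.3]{CK}. That lemma is used
there to bound the squared norm of $V_t^{-1}V_s$ by
$K(\det V_s/\det V_t)^{2/d}$, with $K$ independent of $s\le t$. Such a uniform
bound can fail under $(\mathcal C)$. Take
$V_t=\operatorname{diag}(1+t,(1+t)^2)$ and $x=(1+s)/(1+t)$. The squared norm is
at least $x^2$, whereas the determinant term is $x^3$. This is why we let $c$
depend on $V$. Any positive $c$ suffices for the proofs.

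\end{document}
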